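\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\Cm}{\overline{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Vb}{\mathbf{V}}

\title{The starting time in the time dependent\\ geometric control condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinhenz proved that a bounded, uniformly continuous, time dependent damping stabilizes the wave equation exponentially if its averages along geodesics are bounded below on all time windows of a fixed length. This paper studies how far the uniformity in the starting time can be relaxed. On round spheres, and on products with a circle, there is a damping $0\le W\le1$ with all derivatives bounded, whose long time averages along geodesics from time zero are uniformly at least $1-\e$, and for which a smooth solution keeps all but a fraction $\e$ of its energy forever. This cannot happen when the geodesic flow is Anosov. On the circle the exact threshold is found: control on windows of length $(1+t)^\beta$ forces decay for all dampings bounded in $C^s$ if and only if $\beta\le (s+2)/(s+3)$. For uniformly continuous dampings on the circle the threshold is $2/3$.
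\end{abstract}

\section{Introduction}
Let $(M,g)$ be a compact connected Riemannian manifold without boundary, and let $W\ge0$ be bounded and continuous on $M\times[0,\infty)$. This paper concerns real solutions of
\begin{equation}\label{DWE}
\begin{cases}
(\p_t^2-\Delta_g+W(x,t)\p_t)u=0,\\
(u,\p_tu)|_{t=0}\in H^1(M)\times L^2(M).
\end{cases}
\end{equation}
Their energy and its rate of change are
$$
E(u,t)=\frac12\int_M|\nabla_gu|^2+|\p_tu|^2\,dx_g,\qquad \frac{d}{dt}E(u,t)=-\int_MW|\p_tu|^2dx_g.
$$
Write
$$
\Sigma(t,t')=\inf_\gamma\int_{t}^{t'}W(\gamma(\tau),\tau)\,d\tau
$$
for the least amount of damping met by a unit speed geodesic $\gamma$ between times $t$ and $t'$. The time dependent geometric control condition of \cite{Kle22} then reads as follows.

\begin{assumption}\label{TGCC}
There are $T_0,\Cm>0$ such that $\Sigma(t_0,t_0+T)\ge\Cm T$ for all $t_0\ge0$ and $T\ge T_0$.
\end{assumption}

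Let $C^0_u$ denote the bounded uniformly continuous functions on $M\times[0,\infty)$. By \cite{Kle22}, if $W\in C_u^0$ satisfies Assumption \ref{TGCC} then the energy decays exponentially, uniformly in the starting time. In particular
\begin{equation}\label{exp}
E(u,t)\le Ce^{-ct}E(u,0),\qquad t\ge0,
\end{equation}
for all solutions. Assumption \ref{TGCC} is necessary for exponential decay that is uniform in the starting time \cite{Kle23}. For \eqref{exp}, however, Gaussian beams only show that it is necessary with $t_0=0$, that is,
\begin{equation}\label{zero}
\liminf_{T\to\infty}\frac{\Sigma(0,T)}{T}>0.
\end{equation}
Condition \eqref{zero} is equivalent to Assumption \ref{TGCC} when $W$ is independent of time or periodic in time, and geometric optics suggests that it should imply \eqref{exp} in general. The first result is that it need not imply any decay. Throughout, $\Sb^1=\Rb/2\pi\Zb$ and $N$ is a compact connected Riemannian manifold without boundary, possibly a point. Thus the products $\Sb^1\times N$ include the circle and the standard flat tori.

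\begin{theorem}\label{thm:example}
Let $M$ be a round sphere $\Sb^d$ with $d\ge2$, or a Riemannian product $\Sb^1\times N$. For every $\e\in(0,1)$ there is a smooth damping $0\le W\le1$, with all derivatives bounded on $M\times[0,\infty)$, such that
$$
\Sigma(0,T)\ge(1-\e)T\quad\text{for all large }T,
$$
and there is a smooth solution of \eqref{DWE} with $E(u,t)\ge(1-\e)E(u,0)>0$ for all $t\ge0$.
\end{theorem}

Some restriction on $M$ is needed here.

\begin{theorem}\label{thm:anosov}
Suppose that the geodesic flow of $M$ is Anosov, as it is in negative curvature, and let $W\in C^0_u$. Then \eqref{exp} holds for some $C,c>0$ if and only if \eqref{zero} holds.
\end{theorem}

Between Assumption \ref{TGCC} and \eqref{zero} lie conditions in which the control time grows with the starting time. Call $\ell:[0,\infty)\to[1,\infty)$ a \emph{window function} if it is nondecreasing and $1$-Lipschitz.

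\begin{assumption}\label{window}
There is $\Cm>0$ such that $\Sigma(t,t+\ell(t))\ge\Cm\,\ell(t)$ for all $t\ge0$.
\end{assumption}

On the circle the admissible growth of $\ell$ can be determined exactly, and it depends on the regularity of $W$. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $C^s_u$ be the space of functions with finite $C^{k,\alpha}$ norm on $M\times[0,\infty)$.

\begin{theorem}\label{thm:circle}
Let $s\ge0$ and $p=\frac{s+3}{s+2}$, and let $\ell$ be a window function.
\begin{enumerate}
\item Let $M=\Sb^1$. If $W\in C^s_u$ satisfies Assumption \ref{window}, then all solutions of \eqref{DWE} satisfy
$$
E(u,t)\le C\exp\Big(-c\int_{t_0}^t\ell(\tau)^{-p}\,d\tau\Big)E(u,t_0),\qquad 0\le t_0\le t.
$$
Here $C,c>0$ depend only on $s$, $\Cm$ and the $C^s_u$ norm of $W$ (for $s=0$, its supremum and modulus of continuity).
\item Let $M=\Sb^1\times N$ and $0<\Cm<1$. If $\int_0^\infty\ell^{-p}<\infty$, then there is $W\in C_u^s$ with $0\le W\le1$ which satisfies Assumption \ref{window}, and a smooth solution whose energy has a positive limit.
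\item Let $M=\Sb^1\times N$, $0<\Cm<1$ and $s>0$. For every large $T_0$ there is a damping $0\le W\le1$ which satisfies Assumption \ref{window} with $\ell\equiv T_0$, and a solution with $E(u,cT_0^p)\ge\frac12E(u,0)>0$. The constant $c>0$ and a bound for the $C_u^s$ norm of $W$ are independent of $T_0$.
\end{enumerate}
\end{theorem}

For example, take $W\in C^0_u$ on the circle and $\ell(t)=(1+t)^\beta$ with $0\le\beta\le1$. The energy is $O(\exp(-ct^{1-3\beta/2}))$ if $\beta<2/3$ and $O(t^{-c})$ if $\beta=2/3$, and it need not tend to zero if $\beta>2/3$. Parts 1 and 3 also show how the constants of \cite{Kle22}, which come from a compactness argument, depend on the control time. On the circle, for dampings bounded in $C^s_u$ with $s>0$, the worst half-life of the energy has order $T_0^{(s+3)/(s+2)}$. No analogue of part 1 is claimed in higher dimensions.

For stationary damping the link between geometric control and exponential decay goes back to \cite{Ral69,RT74,BLR92}, and its formulation through averages to \cite{Leb96}. Time periodic damping is treated in \cite{LRLTT17,PS19}. The work closest to this paper is \cite{Kle23}. There $\Sigma(0,t)$ is shown to limit the possible decay rate, and the bound $C\exp(-c\Sigma(0,t))$ is proved for dampings comparable to a decreasing function of $t$ times a damping in $C^0_u$ satisfying Assumption \ref{TGCC}. Theorem \ref{thm:example} shows that in general no decay follows from the growth of $\Sigma(0,t)$. Geometric control is also known to be insufficient for observability from measurable space-time sets, see \cite{HX26,NX26} and the references there. Those examples use the roughness of the set on a fixed time interval, while the damping in Theorem \ref{thm:example} is uniformly smooth.

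Growing windows have been studied for finite dimensional systems $\dot x=-S(t)x$ with $S\ge0$. The sharp criterion is given by Chitour, Mason and Prandi \cite[Theorem 1.5]{CMP20}. When the integral of $S$ over a window is comparable to its length, it becomes $\int\ell^{-2}=\infty$, or $\beta\le1/2$. The comparison of damped and undamped waves in \cite{Har89} leads to the same exponent on the circle, so Theorem \ref{thm:circle} requires a stronger comparison. The number $(s+2)/(s+3)$ appears in a different problem, as a polynomial decay exponent for stationary damping on the torus \cite{DK20}.

\section{Outline of Proof}
Write $\ub=(u,\p_tu)$ and work in $(H^1(M)/\Rb)\times L^2(M)$, with $\|\ub(t)\|^2=2E(u,t)$. Then \eqref{DWE} is $\ub'=\Ac\ub-\Wb\ub$, where $\Ac(u_0,u_1)=(u_1,\Delta_gu_0)$ is skew-adjoint and $\Wb(u_0,u_1)=(0,Wu_1)$. The propagator $U_W(t',t)$ is invertible, is a contraction for $t'\ge t$, and preserves smoothness when $W$ is smooth. By Duhamel's formula, any smooth $\vb$ satisfies
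\begin{equation}\label{duhamel}
\|U_W(t',t)\vb(t)-\vb(t')\|\le\int_t^{t'}\|\vb'-\Ac\vb+\Wb\vb\|\,d\tau,\qquad t\le t'.
\end{equation}
Solutions with $W=0$ are called free waves. The next lemma restates the argument of \cite{Kle22}.

\begin{lemma}\label{lem:obs}
Let $a,L>0$. Let $\mathcal F$ be a bounded equicontinuous family of nonnegative functions on $M\times[0,L]$, with $\int_0^LV(\gamma(t),t)\,dt\ge a$ for all $V\in\mathcal F$ and all unit speed geodesics $\gamma$. There is $c>0$ such that for all $V\in\mathcal F$, all free waves $\psi$ and all solutions $u$ with damping $V$,
$$
cE(\psi,0)\le\int_0^L\!\!\int_MV|\p_t\psi|^2,\qquad E(u,L)\le(1-c)E(u,0).
$$
\end{lemma}
\begin{proof}
By \cite[Proposition 2.2]{Kle22}, if an open set $Q\subset M\times(0,L)$ meets the graph of every unit speed geodesic, then $E(\psi,0)\le C_Q\int_Q|\p_t\psi|^2$. This applies to $\{V>a/(2L)\}$ for each $V$ in the uniform closure of $\mathcal F$. The best constant in the first inequality is therefore positive on this closure. It is continuous in $V$ and the closure is compact, so it is bounded below.

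If $u$ and $\psi$ have the same initial data, then $\|\p_t(u-\psi)(t)\|_{L^2}\le\int_0^L\|V\p_tu\|_{L^2}$ for $t\le L$. Hence, as in \cite{Har89}, $\|V^{1/2}\p_t\psi\|\le(1+L\sup V)\|V^{1/2}\p_tu\|$ in $L^2(M\times(0,L))$. The second inequality follows from the first and the energy identity.
\end{proof}

There are two constructions. In the first, short pulses of spatially constant damping act just before the velocity of a wave vanishes. They advance the wave in time by much more than they reduce its energy. The wave can then stay in an undamped region that moves slightly faster than any geodesic. Pulses synchronized with the oscillation were used for the opposite purpose, to speed up decay, in \cite{GGH16}.

\begin{proposition}\label{prop:product}
Let $M=\Sb^1\times N$ and $\e\in(0,1)$. There are $\ell_*\ge2\pi$ and $C>0$ with the following property. Given a window function $\ell\ge\ell_*$, define
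$$
t_1=0,\qquad \ell_j=\ell(t_j),\qquad t_{j+1}=t_j+\pi-1/\ell_j,
$$
and let $a_j,\kappa_j\in(0,1]$ satisfy $a_j\kappa_j^2=4/\ell_j$. Then there is a smooth damping $0\le W\le1$ such that:
\begin{enumerate}
\item Assumption \ref{window} holds with $\Cm=1-\e$.
\item For $s>0$ the $C^s_u$ norm of $W$ is bounded in terms of $\e$, $s$ and $\sup_j a_j\kappa_j^{-s}$. If $a_j\to0$, then $W\in C^0_u$.
\item For every $J\ge1$ there is a smooth solution with $\|\ub(t_J)\|=1$ and
$$
\|\ub(t_n)\|\ge1-C\sum_{J\le j<n}\frac{\kappa_j}{\ell_j},\qquad n\ge J.
$$
\end{enumerate}
\end{proposition}

The second construction moves energy between modes of the sphere. Normalize the measure on $\Sb^d\subset\Rb^{d+1}$ to have mass one. Given a great circle $\Gamma$, choose coordinates with $x_1+ix_2=re^{i\varphi}$ and $\Gamma=\{r=1\}$. For an integer $l\ge1$ set
$$
\omega_l=\sqrt{l(l+d-1)},\qquad\Theta=\omega_lt-l\varphi,\qquad Y=\Big(\int_{\Sb^d}r^{2l}\Big)^{-1/2}.
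$$
The variable $r$ has density $(d-1)r(1-r^2)^{(d-3)/2}$, so $Y\asymp l^{(d-1)/4}$. The two free waves
$$
\Psi_0=(0,1),\qquad\Psi_1(t)=Yr^l(\omega_l^{-1}\sin\Theta,\cos\Theta)
$$
are orthonormal at every time, and the second concentrates on $\Gamma$.

\begin{proposition}\label{prop:sphere}
Let $d\ge2$, let $l$ be large, and set $D_l=\exp(2\log^2l)$. Let $t_*\ge0$, and let $(j,k)$ be $(0,1)$ or $(1,0)$. There is a smooth damping $0\le W\le1$, supported in $\Sb^d\times(t_*,t_*+D_l)$, such that
$$
\|U_W(t_*+D_l,t_*)\Psi_j(t_*)-\Psi_k(t_*+D_l)\|\le Cl^{-1/6}.
$$
The constant $C$ and the bounds on each derivative of $W$ are independent of $l$, $t_*$ and $\Gamma$.
\end{proposition}

The last proposition shows that on the circle no damping can displace a wave more cheaply than the pulses of Proposition \ref{prop:product}.

\begin{proposition}\label{prop:compare}
Let $M=\Sb^1$, $s\ge0$, $W\in C^s_u$ and $T\ge1$. Let $u$ solve \eqref{DWE} with $E(u,0)=1$, set $D=1-E(u,T)$, and let $\psi$ be the free wave with the same initial data. Then
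$$
\sup_{0\le t\le T}E(u-\psi,t)\le C\big(T^{\frac1{s+2}}D\big)^{1/2},
$$
where $C$ depends only on $s$ and the $C_u^s$ norm of $W$.
\end{proposition}

\begin{remark}
Duhamel's formula alone gives the bound $CTD$, which is useful only when $D\ll T^{-1}$. Proposition \ref{prop:compare} extends this range to $D\ll T^{-1/(s+2)}$.
\end{remark}

The three propositions are proved in Sections \ref{sec:product}, \ref{sec:sphere} and \ref{sec:compare}. The theorems are deduced now.

\begin{proof}[Proof of Theorem \ref{thm:example}]
First let $M=\Sb^1\times N$. Apply Proposition \ref{prop:product} with $\e/2$ in place of $\e$, and with
$$
\ell(t)=\max\Big(\Lambda,\frac{t}{\log(e+t)}\Big),\qquad\kappa_j=(\log\ell_j)^{-3},\qquad a_j=\frac{4(\log\ell_j)^6}{\ell_j},
$$
where $\Lambda$ is a large constant. Then $a_j=O(\kappa_j^s)$ for every $s$, so all derivatives of $W$ are bounded. Also $\kappa_j/\ell_j=O(j^{-1}\log^{-2}j)$ is summable. So for large $J$ the solution in part 3 keeps a fraction $1-\e$ of its energy at all times after $t_J$. Adding consecutive windows gives
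$$
\Sigma(t_J,T)\ge(1-\e/2)(T-t_J-\ell(T)).
$$
Since $\ell(T)=o(T)$, it remains only to move the origin of time to $t_J$.

Now let $M=\Sb^d$. Choose $K\ge4/\e$ great circles $\Gamma_1,\dots,\Gamma_K$, no three of which have a common point. Choose smooth functions $0\le H_k\le1$, with $H_k=0$ near $\Gamma_k$, such that at each point at most two of them differ from $1$. Thus $\sum_{k=1}^KH_k\ge K-2$. Extend the indices periodically.

Divide $[0,\infty)$ into consecutive blocks of lengths $B_j=e^{\sqrt j}$, $j\ge J$, and put $l_j=j^7$. Note that $D_{l_j}=o(B_j)$. On block $j$ let $\Psi_1$ be the wave associated with $\Gamma_j$ and $l_j$. Use Proposition \ref{prop:sphere} to send $\Psi_0$ to $\Psi_1$ during the first $D_{l_j}$ units of time, and to send $\Psi_1$ back to $\Psi_0$ during the last $D_{l_j}$ units. In between let $W=H_j$, switched on and off smoothly over unit time intervals. All derivatives of the resulting $W$ are bounded.

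On the support of $H_j$ one has $r\le r_0$, with $r_0<1$ independent of $j$. By \eqref{duhamel}, the middle part of block $j$ changes $\Psi_1$ by at most $B_jYr_0^{l_j}\le Cl_j^{-1/6}$. The whole block therefore sends $\Psi_0$ to $\Psi_0+O(j^{-7/6})$. Since propagators are contractions, the solution with initial data $\Psi_0$ is within $C\sum_{j\ge J}j^{-7/6}$ of $\Psi_0$ at the end of every block. The energy is monotone, so the energy bound follows for $J$ large.

Finally, every geodesic $\gamma$ is $2\pi$-periodic. If $h_k$ is the mean of $H_k$ along $\gamma$, then $\sum_{k=1}^Kh_k\ge K-2$. The integral of $W$ along $\gamma$ over block $j$ is at least $(h_j-o(1))B_j$, uniformly in $\gamma$. Because $B_{j+1}/B_j\to1$, the average over $K$ consecutive blocks is at least $1-2/K-o(1)$, and the length of these blocks is negligible compared with the elapsed time. Hence $\liminf\Sigma(0,T)/T\ge1-\e/2$.
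\end{proof}

\begin{remark}
The average $1-\e$ cannot be improved to $1$. Suppose that $W\in C^0_u$, $0\le W\le1$ and $\Sigma(0,T)/T\to1$. Averaging over geodesics shows that the mean of $1-W$ on $M\times[0,T]$ tends to zero. By uniform continuity $W\ge1/2$ on $M\times[j,j+1]$ for a set of $j$ of density one, and Lemma \ref{lem:obs} gives \eqref{exp}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:anosov}]
By \cite[Proposition 2.4]{Kle23}, where the damping is written $2W$, the supremum of $E(u,T)/E(u,0)$ over all solutions is at least $e^{-\Sigma(0,T)}$. So \eqref{exp} implies \eqref{zero}.

For the converse, recall that an Anosov geodesic flow is topologically mixing and hence has the specification property \cite{Bow72}, \cite[Section 18.3]{KH95}. In particular, for each $\delta>0$ there is $L_0$ with the following property. Given finitely many unit speed geodesics $\gamma_j$, and compact time intervals $I_j$ at mutual distance at least $L_0$, there is one unit speed geodesic $\gamma$ with $d(\gamma(t),\gamma_j(t))\le\delta$ for all $j$ and all $t\in I_j$.

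Take $a>0$ with $\Sigma(0,T)\ge aT$ for large $T$, and let $K=\sup W$. Choose $\delta$ so that $|W(x,t)-W(y,t)|\le a/4$ when $d(x,y)\le\delta$, and set $L=4KL_0/a$. Let $\gamma_j$ attain $\sigma_j=\Sigma(jL,(j+1)L)$. Following $\gamma_j$ on $[jL,(j+1)L-L_0]$ gives, for large $n$,
$$
anL\le\Sigma(0,nL)\le\sum_{j<n}\Big(\sigma_j+\frac{aL}4+KL_0\Big)=\sum_{j<n}\sigma_j+\frac{anL}2.
$$
Since $\sigma_j\le KL$, at least $an/(4K)$ of the indices $j<n$ have $\sigma_j\ge aL/4$. By Lemma \ref{lem:obs}, each of the corresponding intervals removes a fixed fraction of the energy. This proves \eqref{exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
For part 1 fix $t\ge0$, and let $n=\lceil\ell(t)/2\pi\rceil$ and $T=2\pi n$, so that $\ell(t)\le T\le8\ell(t)$. The functions
$$
V(x,\tau)=\frac1n\sum_{k=0}^{n-1}W(x,t+\tau+2\pi k),\qquad0\le\tau\le2\pi,
$$
inherit the bound and the modulus of continuity of $W$. Their integrals along geodesics are at least $\Cm\ell(t)/n\ge\pi\Cm/4$. Normalize $E(u,t)=1$, let $D=1-E(u,t+T)$, and let $\psi$ be the free wave with the same data as $u$ at time $t$. Since $\p_t\psi$ is $2\pi$-periodic, Lemma \ref{lem:obs} and Proposition \ref{prop:compare} give
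$$
cT\le\int_t^{t+T}\!\!\int W|\p_t\psi|^2\le2D+CT\sup_{[t,t+T]}E(u-\psi,\cdot)\le CT\big(T^{\frac1{s+2}}D\big)^{1/2}.
$$
Therefore $D\ge cT^{1-p}\ge c'\int_t^{t+T}\ell^{-p}$. Iterate this from $t_0$, using $1-D\le e^{-D}$. The last, incomplete, interval contributes at most $8$ to the integral of $\ell^{-p}$, and part 1 follows.

For parts 2 and 3 apply Proposition \ref{prop:product} to $\max(\ell,\ell_*)$, with $\e=1-\Cm$. When $s>0$ take
$$
\kappa_j=(4/\ell_j)^{\frac1{s+2}},\qquad a_j=\kappa_j^s,\qquad\text{so that}\qquad\kappa_j/\ell_j\le C\ell_j^{-p}.
$$
Since $t_{j+1}-t_j\ge2$, part 3 follows with $J=1$. In part 2 the series $\sum\ell_j^{-p}$ converges, so $\sum\kappa_j/\ell_j$ converges when $s>0$. When $s=0$ choose $a_j\in[4/\ell_j,1]$ tending to zero so slowly that $\sum\kappa_j/\ell_j=2\sum a_j^{-1/2}\ell_j^{-3/2}$ converges.

In part 2 one has $\ell(t)\to\infty$, so the windows with $\ell(t)<\ell_*$ lie in a bounded time interval. Raise $W$ smoothly to $1$ there, so that Assumption \ref{window} holds for $\ell$ itself. Then take $J$ large, with $t_J$ beyond this modification, and continue the solution backward from $t_J$ to time zero.
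\end{proof}

\section{Proof of Proposition \ref{prop:product}}\label{sec:product}
All functions in this section depend only on $x\in\Sb^1$ and $t$. Set $r=\e/216$ and $\ell_*=1/r$. Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\int y\chi(y)\,dy=1/4$. Define the pulses and a modified time $\tau$ by
$$
w_j(t)=a_j\chi\Big(\frac{t_{j+1}-t}{\kappa_j}\Big),\qquad b(t)=\sum_j\int_0^t(t_{j+1}-t')w_j(t')\,dt',\qquad\tau(t)=t+b(t).
$$
The pulse $w_j$ is supported in $(t_{j+1}-\kappa_j,t_{j+1})$, and it increases $b$ by $a_j\kappa_j^2/4=1/\ell_j$. Consequently $\tau(t_{j+1})=j\pi$.

Let $\zeta\in C^\infty(\Sb^1)$ take values in $[0,1]$, equal $1$ on $[-r,r]$, and vanish outside $[-2r,2r]$. Set
$$
W_0=\sum_jw_j,\qquad H=\big(1-\zeta(x-\tau(t))\big)\big(1-\zeta(x+\tau(t))\big),\qquad W=W_0+(1-W_0)H.
$$
Then $0\le H\le W\le1$. The supports of the pulses are at least a unit distance apart. By scaling, the $C^s_u$ norms of $W_0$ and $b'$ are therefore bounded in terms of $s$ and $\sup a_j\kappa_j^{-s}$. If $a_j\to0$ then $W_0$ is uniformly continuous, and $\tau$ is Lipschitz in every case. This proves part 2.

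For part 3 take a nonzero $\phi\in C^\infty(\Sb^1)$ supported in $[-r,r]$, and define
$$
\psi(x,\tau)=\phi(x-\tau)+\phi(x+\tau),\qquad\vb(t)=(\psi,\p_\tau\psi)(\cdot,\tau(t)).
$$
The norm of $\vb$ is constant, and it can be normalized to $1$. Since $H\p_\tau\psi=0$,
$$
\vb'-\Ac\vb+\Wb\vb=\big(b'\p_\tau\psi,\ b'\p_\tau^2\psi+W_0\p_\tau\psi\big).
$$
This vanishes between pulses. During pulse $j$, with $y=t_{j+1}-t\in(0,\kappa_j)$, it equals
$$
w_j\,\big(y\p_\tau\psi,\ y\p_\tau^2\psi+\p_\tau\psi\big).
$$
The periodicity of $\phi$ gives $\p_\tau\psi(\cdot,j\pi)=0$, and $j\pi-\tau(t)=y+O(\kappa_j^2)$. Taylor expansion at $\tau(t)$ therefore yields
$$
\|\p_\tau\psi\|_{H^1}\le C\kappa_j,\qquad\|\p_\tau\psi+y\p_\tau^2\psi\|_{L^2}\le C\kappa_j^2.
$$
So pulse $j$ contributes at most $Ca_j\kappa_j^3=4C\kappa_j/\ell_j$ to the right side of \eqref{duhamel}. The solution with $\ub(t_J)=\vb(t_J)$ satisfies part 3.

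For part 1 fix a window $[t,t+L]$ with $L=\ell(t)$. Let $\tilde b$ be the piecewise linear function that agrees with $b$ at the points $t_j$. Then $|b-\tilde b|\le1/\ell_*=r$. If $[t_j,t_{j+1}]$ meets the window then $L/2\le\ell_j\le2L$, because $\ell$ is $1$-Lipschitz and $L\ge2\pi$. Hence the slopes of $\tilde b$ on the window lie in $[1/(8L),1/L]$.

The circle component of a unit speed geodesic is $x(t')=x_0+\xi t'$ with $|\xi|\le1$. Along it $H=1$, unless one of the two functions
$$
g_\pm(t')=t'+\tilde b(t')\pm x(t')
$$
is within $3r$ of $2\pi\Zb$. Fix a sign and put $m=1\pm\xi+1/(8L)$. On the window the slopes of $g_\pm$ lie in $[m,8m]$. So $g_\pm$ visits at most $2mL+2$ of the intervals $[2\pi k-3r,2\pi k+3r]$, each for a time at most $6r/m$. The total time is at most $12rL+12r/m\le108rL$. Adding the two signs, $W=1$ along the geodesic outside a set of times of measure at most $\e L$. \qed

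\section{Proof of Proposition \ref{prop:sphere}}\label{sec:sphere}
The plan is to build weak dampings which act, over long times, as orthogonal projections in the plane spanned by $\Psi_0$ and $\Psi_1$. Projecting successively onto many nearby lines then rotates a vector with little loss. This last step is the dragging form of the quantum Zeno effect \cite{AV80}.

Write $\omega=\omega_l$, $n=\lfloor l^{1/6}\rfloor$ and $m=n^3\le\sqrt l$. Constants depend only on $d$, and $l$ is large enough that $Y\ge4n$. Fix $\alpha\in[\frac\pi{2n},\frac\pi2-\frac\pi{2n}]$ and let $y=\tan\alpha\in[1/n,n]$. Let $\zeta\in C_c^\infty((-1,1))$ take values in $[0,1]$ and equal $1$ on $[-\frac12,\frac12]$. Define
$$
V(x,t)=\zeta\Big(m\Big(\frac{Yr^l}{y}-1\Big)\Big)\Big(\frac{1-\cos\Theta}2\Big)^m.
$$
On the support of $V$ one has $l^{-C}\le r^l\le1/2$, hence $1/2\le r\le1-c/l$. Thus $V$ is smooth, and its derivatives of order $k$ are $O_k(l^{Ck})$. The first factor equals $1$ on an interval in $r$ of length at least $c/(ml)$, and the second has mean at least $cm^{-1/2}$. It follows that $\mu=\int_{\Sb^d}V\ge l^{-C}$.

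Let $G$ be the matrix with entries $G_{jk}=\langle\Vb\Psi_j,\Psi_k\rangle$, for $j,k\in\{0,1\}$. It is symmetric and satisfies $0\le G\le1$. By rotation in $\varphi$, neither $G$ nor $\mu$ depends on $t$.

\begin{lemma}\label{lem:proj}
Let $\Pi_\alpha$ be the orthogonal projection of $\Rb^2$ onto the line through $e_\alpha=(\sin\alpha,\cos\alpha)$, and let $L=n/(\mu(1+y^2))$. Then $e^{-LG}=\Pi_\alpha+O(n^{-2})$.
\end{lemma}
\begin{proof}
Put $g=Yr^l\cos\Theta$, so that $G=\int V\,(1,g)\otimes(1,g)$. Under the probability measure $\mu^{-1}V\,dx$ the variable $(1+\cos\Theta)/2$ has the beta distribution with parameters $(\frac12,m+\frac12)$, whose second moment is $O(m^{-2})$. Also $|Yr^l/y-1|\le1/m$ on the support of $V$. Hence $g/y+1=O(1/m)$ in $L^2(\mu^{-1}V\,dx)$. With $\nu=(\cos\alpha,-\sin\alpha)$ this gives
$$
LG=n\,\nu\otimes\nu+O(n/m).
$$
For nonnegative symmetric matrices $\|e^{-A}-e^{-B}\|\le\|A-B\|$. Since $e^{-n\nu\otimes\nu}=\Pi_\alpha+O(e^{-n})$, the lemma follows.
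\end{proof}

The next lemma says that $V$ does not couple $\Psi_0$ and $\Psi_1$ resonantly to any other wave.

\begin{lemma}\label{lem:corrector}
For $j=0,1$ let $R_j(t)=\Vb\Psi_j-\sum_kG_{jk}\Psi_k$. There is a smooth $Z_j(t)$ with $Z_j'-\Ac Z_j=R_j$ and $\|Z_j(t)\|\le l^3$ for all $t$.
\end{lemma}
\begin{proof}
Work in the complexified energy space. The eigenvalues of $\Ac$ are $0$, with eigenvector $\Psi_0$, and $\pm i\omega_k$ for $k\ge1$, with eigenvectors $(\pm h/(i\omega_k),h)$, where $h$ is a spherical harmonic of degree $k$. Since $R_j$ is a trigonometric polynomial in $\Theta$ with coefficients depending on $r$,
$$
R_j(t)=\sum_{|q|\le m+1}e^{iq\omega t}R_{j,q},\qquad\|R_{j,q}\|\le\sup_t\|R_j(t)\|\le1,
$$
and $R_{j,q}$ depends on $\varphi$ through the factor $e^{-iql\varphi}$. The claim is that $R_{j,q}$ is orthogonal to $\ker(iq\omega-\Ac)$ for each $q$.

By the definition of $G$, the vector $R_j(t)$ is orthogonal to $\Psi_0$ and $\Psi_1(t)$. This settles $q=0$. Since $V$ is even in $\Theta$, the vector $R_j(t)$ is also orthogonal to $\Psi_2(t)=Yr^l(-\omega^{-1}\cos\Theta,\sin\Theta)$. Up to a scalar, the only spherical harmonic of degree $l$ with angular factor $e^{-il\varphi}$ is $(x_1-ix_2)^l$. So the projection of $R_{j,1}$ onto $\ker(i\omega-\Ac)$ is a multiple of the fixed vector $\Phi=e^{-i\omega t}(\Psi_1+i\Psi_2)$. Averaging $\langle R_j(t),e^{i\omega t}\Phi\rangle=0$ over a period shows that this multiple is zero. The case $q=-1$ follows by conjugation.

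For $2\le|q|\le m+1$ and $k\ge0$, put $\rho=(d-1)/2$ and write
$$
q^2\omega^2-\omega_k^2=\big[q^2(l+\rho)^2-(k+\rho)^2\big]-(q^2-1)\rho^2.
$$
Since $|q|(l+\rho)-(k+\rho)\in\frac12\Zb$, the bracket is either zero or at least $|q|l/2$ in absolute value. On the other hand $0<(q^2-1)\rho^2<|q|l/2$ for large $l$. So the kernel is trivial, and the claim is proved.

The numbers $q^2\omega^2-\omega_k^2$ are integers. Every eigenvalue of $\Ac$ other than $iq\omega$ is therefore at distance at least $(2|q|\omega+1)^{-1}\ge l^{-2}$ from $iq\omega$. The function $Z_j=\sum_qe^{iq\omega t}(iq\omega-\Ac)^{-1}R_{j,q}$, with inverses taken on the orthogonal complements of the kernels, has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
Let $\delta=\exp(-\log^2l)$. Let $c(t)\in\Rb^2$ solve $c'=-\delta Gc$ with initial value of norm at most $1$, and set $\vb=\sum_jc_j(\Psi_j-\delta Z_j)$. By Lemma \ref{lem:corrector} the terms of order $\delta$ cancel, leaving
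$$
\vb'-\Ac\vb+\delta\Vb\vb=-\sum_j\big(\delta c_j'Z_j+\delta^2c_j\Vb Z_j\big)=O(\delta^2l^3).
$$
Apply the damping $\delta V$ on any time interval of length $L/\delta$, cut off smoothly within the first and last unit of time. The cutoff adds $O(\delta)$ to the right side of \eqref{duhamel}, so the total error is $O(\delta(1+L)l^3)$. As $L\le l^C$, this is $O(n^{-2})$. By Lemma \ref{lem:proj}, the propagator over the interval sends $\sum c_j\Psi_j$ to $\sum(\Pi_\alpha c)_j\Psi_j+O(n^{-2})$ whenever $|c|\le1$.

Starting at $t_*$, do this successively for $\alpha_k=k\pi/(2n)$, $k=1,\dots,n-1$. Propagators are contractions, so the errors add up to $O(1/n)$. Moreover
$$
\Pi_{\alpha_{n-1}}\cdots\Pi_{\alpha_1}(0,1)=\cos^{n-1}\Big(\frac\pi{2n}\Big)e_{\alpha_{n-1}}=(1,0)+O(1/n).
$$
Thus $\Psi_1$ is sent to $\Psi_0+O(1/n)$. Using the angles in the opposite order sends $\Psi_0$ to $\Psi_1+O(1/n)$. The time used is at most $nl^C/\delta<D_l$, and $W$ is taken to be zero afterward. Derivatives of $W$ of order $k$ are $O_k(\delta l^{Ck})$, which is bounded independently of $l$.
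\end{proof}

\section{Proof of Proposition \ref{prop:compare}}\label{sec:compare}
In characteristic variables the damping averages the values carried by two rays when they cross, as in Kac's model for the telegraph equation \cite{Kac74}. A value can pass cheaply through a level only if many rays carry values near that level. The proof selects slowly moving levels which are never crowded in this way, and bounds the flow across them.

Let $X=\Sb^1\times\{+,-\}$, with its uniform probability measure $\mu$. For $z=(y,\pm)$ set
$$
f(z,t)=(\p_xu\mp\p_tu)(y\pm t,t),\qquad w(z,t)=\tfrac12W(y\pm t,t),\qquad\iota_tz=(y\pm2t,\mp).
$$
The map $\iota_t$ is a measure preserving involution that leaves $w(\cdot,t)$ invariant, and \eqref{DWE} becomes
\begin{equation}\label{kac}
\p_tf=w\,(f\circ\iota_t-f).
\end{equation}
In this section norms are taken in $L^2(\mu)$. One has $\|f(t)\|^2=E(u,t)/\pi$, and $\psi$ corresponds to the time independent function $f(\cdot,0)$. By density, assume that $f$ is continuous. Rescale it so that $\|f(0)\|=1$. Then
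$$
D=1-\|f(T)\|^2=\int_0^T\!\!\int_Xw\,|f\circ\iota_t-f|^2\,d\mu\,dt.
$$
Put
\begin{equation}\label{param}
\kappa=T^{-\frac1{s+2}},\qquad\eta=(D/\kappa)^{1/2},\qquad h=\eta\kappa.
\end{equation}
The goal is to show $\|f(t)-f(0)\|^2\le C\eta$ for $t\le T$. This is trivial if $D=0$ or $\eta>1/10$, so assume $0<h\le\eta\le1/10$.

Let $f_j=f(\cdot,j\pi)$ and $J_j=[j\pi,(j+1)\pi]$. By \eqref{kac} and the Cauchy--Schwarz inequality,
\begin{equation}\label{short}
\|f(t)-f_j\|^2\le C\big(\|f_j\|^2-\|f(t)\|^2\big),\qquad t\in J_j.
\end{equation}
As $D\le\eta$, it suffices to estimate $\|f_n-f_0\|$ for a fixed integer $1\le n\le T/\pi$.

For smooth convex $\Phi$, symmetrizing \eqref{kac} gives
$$
\frac d{dt}\int\Phi(f)\,d\mu=-\frac12\int w\,\big(\Phi'(f\circ\iota_t)-\Phi'(f)\big)(f\circ\iota_t-f)\,d\mu\le0.
$$
By approximation, $\int\Phi(f)\,d\mu$ is nonincreasing for every convex $\Phi$. Define $P_j(\theta)=\int(f_j-\theta)_+\,d\mu$ and $d_j=P_j-P_{j+1}$. Then $d_j\ge0$, and since the norm of the negative part of $f$ is also nonincreasing,
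\begin{equation}\label{budget}
\sum_{j<n}\int_0^\infty d_j(\theta)\,d\theta=\frac12\big(\|(f_0)_+\|^2-\|(f_n)_+\|^2\big)\le\frac D2.
\end{equation}

Let $I_j(z)$ be the closed interval with endpoints $f_j(z)$ and $f_{j+1}(z)$. The set of uncrowded levels at step $j$ is
$$
S_j=\big\{\theta>0:\ \mu\{|f_j-\theta|\le h\theta/3\}\le8\kappa\big\}.
$$

\begin{lemma}\label{lem:flux}
The flow across uncrowded levels satisfies
$$
\sum_{j<n}\int_X\int_{I_j(z)\cap S_j}\theta\,d\theta\,d\mu(z)\le C\eta.
$$
\end{lemma}
\begin{proof}
Define
$$
A_j(z)=\int_{J_j}w\,dt,\qquad e_j(z)=\int_{J_j}w\,\big(|f\circ\iota_t-f|^2+|f_j\circ\iota_t-f_j|^2\big)\,dt.
$$
By \eqref{short}, $\sum_{j<n}\int e_j\,d\mu\le CD$. By \eqref{kac}, $|I_j(z)|^2\le A_j(z)e_j(z)$. Also $A_j\le C$, and
\begin{equation}\label{interp}
\sup_{J_j}w(z,\cdot)\le CA_j(z)^{\frac s{s+1}}.
\end{equation}
This is clear for $s=0$. For $s>0$, on each subinterval of length $\lambda$ the function $w(z,\cdot)$ is within $C\lambda^s$ of a polynomial of degree less than $s$. Equivalence of norms on such polynomials gives $\sup w\le C(A_j/\lambda+\lambda^s)$, and the choice $\lambda=cA_j^{1/(s+1)}$ gives \eqref{interp}.

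Fix $z$ and $\theta\in I_j(z)\cap S_j$. Then
$$
\int_{J_j}w(z,t)|f_j(\iota_tz)-\theta|^2dt\le2e_j+2A_j|I_j|^2\le Ce_j.
$$
As $t$ runs through $J_j$, the point $\iota_tz$ goes once around one component of $X$ at constant speed. So the times at which $|f_j(\iota_tz)-\theta|\le h\theta/3$ have measure at most $C\kappa$. Using \eqref{interp} at these times and the last display at the others,
$$
A_j\le C\kappa A_j^{\frac s{s+1}}+\frac{Ce_j}{(h\theta)^2},\qquad\text{and hence}\qquad A_j\le C\kappa^{s+1}+\frac{Ce_j}{(h\theta)^2}.
$$
Since $\theta\le|f_j(z)|+|f_{j+1}(z)|$, it follows that
$$
\theta|I_j|\le\theta(A_je_j)^{1/2}\le C\kappa^{\frac{s+1}2}\big(|f_j|+|f_{j+1}|\big)e_j^{1/2}+\frac{Ce_j}h.
$$
The right side does not depend on $\theta$, so it bounds $\int_{I_j\cap S_j}\theta\,d\theta$. Integrate in $z$ and sum in $j$, using the Cauchy--Schwarz inequality and $\|f_j\|\le1$. The result is at most $C(\kappa^{s+1}nD)^{1/2}+CD/h$, which is at most $C\eta$ by \eqref{param}.
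\end{proof}

A fixed level need not belong to every $S_j$. The next lemma lets the level move, using minimization with a friction term as in the theory of rate independent systems \cite{MT04}.

\begin{lemma}\label{lem:levels}
There are measurable functions $\theta_0,\dots,\theta_n$ of $\sigma\in(0,\infty)$ such that:
\begin{enumerate}
\item $\theta_j(\sigma)\in S_j$ and $|\theta_j(\sigma)-\sigma|\le3\eta\sigma$.
\item $\int_0^\infty g(\theta_j(\sigma))\,d\sigma\le12\int_0^\infty g(\theta)\,d\theta$ for all Borel functions $g\ge0$.
\item For every $\sigma$, with $\triangle$ denoting symmetric difference,
$$
\sum_{j<n}\mu\big(\{f_{j+1}>\theta_j\}\triangle\{f_{j+1}>\theta_{j+1}\}\big)\le\frac{16}{h\sigma}\sum_{j<n}d_j(\theta_j).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda\in2^{\Zb}$ satisfy $\lambda\le\sigma<2\lambda$, and put $q=h\lambda$ and
$$
F_j(\theta)=\tfrac12(\theta-\sigma)^2-\eta\lambda P_j(\theta).
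$$
On the grid $\sigma+q\Zb$, let $\theta_0$ minimize $F_0$, and let $\theta_{j+1}$ minimize $F_{j+1}(\theta)+q|\theta-\theta_j|$. Minimizers exist because $P_j$ is Lipschitz, and choosing the smallest one makes $\theta_j$ measurable. By the triangle inequality,
\begin{equation}\label{stable}
F_j(\theta_j)\le F_j(\theta)+q|\theta-\theta_j|,\qquad\theta\in\sigma+q\Zb.
\end{equation}

Take $\theta=\theta_j\pm q$ in \eqref{stable}. Since
$$
P_j(\theta_j)-P_j(\theta_j+q)\le q\,\mu\{f_j>\theta_j\}\le P_j(\theta_j-q)-P_j(\theta_j),
$$
this gives
\begin{equation}\label{pin}
\big|\sigma-\theta_j-\eta\lambda\,\mu\{f_j>\theta_j\}\big|\le3q/2.
\end{equation}
In particular $|\theta_j-\sigma|\le3\eta\lambda$, and so $\theta_j\in[\lambda/2,3\lambda]$. Because $\sigma-\theta_j\in q\Zb$, inequality \eqref{pin} also shows that $\sigma\mapsto\theta_j(\sigma)$ is at most four to one on $[\lambda,2\lambda)$. This map is a translation on each of finitely many measurable pieces, so
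$$
\int_\lambda^{2\lambda}g(\theta_j(\sigma))\,d\sigma\le4\int_{\lambda/2}^{3\lambda}g(\theta)\,d\theta.
$$
Summing over $\lambda$ proves part 2.

Next let $\rho$ be a positive integer multiple of $q$. Adding \eqref{stable} for $\theta=\theta_j\pm2\rho$ gives
$$
\eta\lambda\int\big(2\rho-|f_j-\theta_j|\big)_+d\mu\le4\rho^2+4q\rho\le8\rho^2,
$$
and therefore
\begin{equation}\label{sparse}
\mu\{|f_j-\theta_j|\le\rho\}\le\frac{8\rho}{\eta\lambda}.
\end{equation}
Taking $\rho=q\ge h\theta_j/3$ shows that $\theta_j\in S_j$, which completes part 1.

Finally, the choice of $\theta_{j+1}$ implies
$$
F_{j+1}(\theta_{j+1})+q|\theta_{j+1}-\theta_j|\le F_{j+1}(\theta_j)=F_j(\theta_j)+\eta\lambda\,d_j(\theta_j).
$$
Sum over $j$ and use $F_n(\theta_n)\ge F_0(\theta_n)\ge F_0(\theta_0)$ to obtain
$$
q\sum_{j<n}|\theta_{j+1}-\theta_j|\le\eta\lambda\sum_{j<n}d_j(\theta_j).
$$
The $j$th term on the left in part 3 vanishes if $\theta_{j+1}=\theta_j$. Otherwise it is at most $8|\theta_{j+1}-\theta_j|/(\eta\lambda)$, by \eqref{sparse} with index $j+1$. Since $q\ge h\sigma/2$, part 3 follows.
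\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Let $B_j(\sigma)=\{f_j>\theta_j(\sigma)\}$. A point $z$ in $\{f_j>\theta_j\}\triangle\{f_{j+1}>\theta_j\}$ satisfies $\theta_j\in I_j(z)$. So by parts 1 and 3 of Lemma \ref{lem:levels},
$$
\sigma\,\mu(B_0\triangle B_n)\le\sum_{j<n}\Big(2\theta_j\,\mu\{z:\theta_j\in I_j(z)\cap S_j\}+\frac{16}hd_j(\theta_j)\Big).
$$
Integrate in $\sigma$. Part 2 of Lemma \ref{lem:levels}, Lemma \ref{lem:flux} and \eqref{budget} give
$$
\int_0^\infty\sigma\,\mu(B_0\triangle B_n)\,d\sigma\le C\eta+\frac{CD}h\le C\eta.
$$
The sets $B_j(\sigma)$ and $\{f_j>\sigma\}$ differ only where $|f_j-\sigma|\le3\eta\sigma$, and
$$
\int_0^\infty\sigma\,\mu\{|f_j-\sigma|\le3\eta\sigma\}\,d\sigma\le C\eta\|f_j\|^2\le C\eta.
$$
Using this for $j=0$ and $j=n$,
$$
\|(f_n)_+-(f_0)_+\|^2\le\int\big|(f_n)_+^2-(f_0)_+^2\big|\,d\mu=2\int_0^\infty\sigma\,\mu\big(\{f_0>\sigma\}\triangle\{f_n>\sigma\}\big)\,d\sigma\le C\eta.
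$$
The same argument applied to $-f$ controls the negative parts. Hence $\|f_n-f_0\|^2\le C\eta$, as required.
\end{proof}

\end{document}
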